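# A Fritz John Rule without Cancellation in Generalized Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized semi-infinite problems in $n$ variables with continuously differentiable data and locally bounded index sets. The Fritz John condition of Rückmann and Shapiro requires a lower-level constraint qualification. The condition of Jongen, Rückmann, and Stein does not, but it holds for every objective function once the lower-level equality constraints have dependent gradients at one active index, because two multipliers cancel. We prove a rule with pairwise distinct active indices and one nonzero multiplier for each. If no lower-level Fritz John cone contains a half-plane, the rule is of first order and its multipliers come from explicit pointed cones. At indices whose cone does contain a half-plane, we assume that the equality constraints are of class $C^n$, and the multipliers are differential operators of order at most $n-1$. Examples show that first derivatives do not suffice there in general and that $n-1$ cannot be lowered. Finally, for semialgebraic data with $C^n$ equality constraints and for almost all perturbations in a finite-dimensional family with locally bounded index sets, the rule holds in Karush–Kuhn–Tucker form at every local minimizer.

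**Key Words.** Generalized semi-infinite programming, Fritz John condition, degenerate equality constraints, confluent multipliers, Kergin interpolation, genericity.

## 1. Introduction

We study the generalized semi-infinite problem

$$\min f(x),\qquad \text{s.t.}\quad x\in S:=\{x\in\mathbb R^n\mid g(x,y)\le 0,\ y\in Y(x)\},\tag{1}$$

whose index set is

$$Y(x):=\{y\in\mathbb R^k\mid h_i(x,y)=0,\ i=1,\dots,p,\ \ h_j(x,y)\le 0,\ j=p+1,\dots,q\}.$$

Rückmann and Shapiro (Ref. 1, Theorem 3.1) proved that, at a local minimizer, a nontrivial nonnegative combination of $\nabla f$ and of $x$-gradients of the lower-level Lagrangian vanishes. They assume the Mangasarian–Fromovitz constraint qualification (MFCQ) at all active indices. Jongen, Rückmann, and Stein (Ref. 2) obtained such a combination without (MFCQ) by admitting lower-level Fritz John multipliers.

The latter result says nothing if the $y$-gradients of $h_1,\dots,h_p$ are dependent at some active index. In that case, there is a nonzero multiplier whose negative is also a multiplier, and the two Lagrangian gradients add up to zero, whatever $f$ may be. This occurs already for the constraint $y^2=x_1$, and it persists under perturbation of the data.

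Our aim is a multiplier rule in which this cancellation is excluded: each active index may be used only once. Theorem 3.1 provides such a rule for locally bounded index sets, without any constraint qualification. It contains Theorem 3.1 of Ref. 1, agrees with Ref. 2 when the equality gradients are independent, and covers the dependent case in two ways.

(a) If the cone of lower-level Fritz John multipliers is a line, the lower-level problem singles out one of its two rays, and only this ray is needed. The data need only be $C^1$.

(b) If the cone contains a half-plane, the first derivatives at the active index need not restrict $\nabla f$ at all. For $C^n$ equality constraints, the rule then holds with multipliers that are differential operators. An operator of order $s$ counts as $s+1$ indices, and the total count is at most $n$.

Section 2 introduces the multipliers and a penalty approximation. Section 3 contains the main theorem and examples on its sharpness. In Section 4, we show that the multiplier of $f$ can be taken equal to one for generically perturbed semialgebraic problems.

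Concerning earlier work, Stein (Ref. 3) gave a framework for degenerate index sets which includes a short proof of the result of Ref. 2. Ye and Wu (Ref. 4) derived Karush–Kuhn–Tucker conditions under weak constraint qualifications. The generic structure of problems whose index sets are given by inequalities is treated in Refs. 5 and 6; see Refs. 7 and 8 for surveys.

Several of our tools are borrowed. Proving multiplier rules by penalization is a classical idea (Ref. 9), and penalty terms have been used to remove the $x$-dependence of the index set (Ref. 10). Higher derivatives of degenerate equality constraints enter Avakov's multiplier rule for finite problems (Ref. 11). The variational analysis of multiple polynomial roots by Burke and Overton (Ref. 12) is a precedent for Example 3.3. Kergin interpolation (Refs. 13 and 14) was used to control colliding points, in a different subject, by Ancona and Letendre (Ref. 15). For generic optimality conditions in finite semialgebraic optimization, see Ref. 16.

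We write $H:=(h_1,\dots,h_p)$, $J:=\{p+1,\dots,q\}$, and $t^+:=\max\{t,0\}$. The Euclidean norm is $|\cdot|$, the unit vectors are $e_i$, and $D_yH$ is the Jacobian of $H$ with respect to $y$. The space of polynomial maps $\mathbb R^k\to\mathbb R^p$ of degree at most $s$ is denoted by $\Pi_s$.

## 2. Basic Results

We fix a point $x^0\in S$ and work under the two standing assumptions of Ref. 1.

**Assumption A1.** The functions $f,g,h_1,\dots,h_q$ are of class $C^1$.

**Assumption A2.** Some bounded set contains $Y(x)$ for all $x$ near $x^0$.

### 2.1. Lower-Level Multipliers

The set of active indices is

$$Y_0(x^0):=\{z\in Y(x^0)\mid g(x^0,z)=0\}.$$

For $\theta=(\alpha_0,\alpha_1,\dots,\alpha_q)$, put

$$L(x,y,\theta):=\alpha_0g(x,y)-\sum_{i=1}^q\alpha_ih_i(x,y).$$

The Fritz John cone $F(z)$ at $z\in Y_0(x^0)$ consists of all $\theta$ with $\nabla_yL(x^0,z,\theta)=0$ and

$$\alpha_0\ge0,\qquad \alpha_j\ge 0,\qquad \alpha_jh_j(x^0,z)=0,\qquad j\in J.\tag{2}$$

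In this notation, the result of Ref. 2 states that a local minimizer $x^0$ satisfies

$$0\in\operatorname{conv}\big(\{\nabla f(x^0)\}\cup\{\nabla_xL(x^0,z,\theta)\mid z\in Y_0(x^0),\ \theta\in F(z),\ |\theta|=1\}\big).\tag{3}$$

The largest subspace contained in $F(z)$ consists of the vectors $(0,\omega,0)$, where $\omega\in\mathbb R^p$ and $\omega^TD_yH(x^0,z)=0$. If this subspace is nontrivial, then (3) holds for every $f$. We distinguish three types of active indices.

- **Type I:** $F(z)$ contains no line. Equivalently, $D_yH(x^0,z)$ has rank $p$.
- **Type II:** $F(z)$ is a line.
- **Type III:** $F(z)$ contains a line and is larger than this line. Equivalently, it contains a half-plane.

For instance, if $p=q=1$, then $z$ is of type III only when both $\nabla_yg$ and $\nabla_yh_1$ vanish at $(x^0,z)$.

### 2.2. Orientation at Indices of Type II

**Lemma 2.1.** Let $z$ be of type II. Exactly one of the two unit vectors $\omega$ with $(0,\omega,0)\in F(z)$ has the following property:

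(O) $\omega^TH(x^0,y)>0$ for all $y$ near $z$ such that $g(x^0,y)>0$, $H(x^0,y)\in\mathbb R\omega$, and $h_j(x^0,y)\le0$, $j\in J$.

For this $\omega$ and any $\epsilon>0$, the following holds for all $(x,y)$ sufficiently close to $(x^0,z)$. If $\omega^TH(x,y)<0$, then there is a $y'$ with $|y'-z|<\epsilon$ and

$$g(x,y')>g(x,y),\qquad |H(x,y')|\le|H(x,y)|,\qquad h_j^+(x,y')\le h_j^+(x,y),\quad j\in J.\tag{4}$$

**Proof.** Start with either choice of $\omega$. Put $\eta:=\omega^TH$, and let $G$ be the vector of components of $H$ in an orthonormal basis of $\omega^\perp$. Then $|H|^2=|G|^2+\eta^2$, and $R:=D_yG(x^0,z)$ has full row rank $p-1$.

Every element of $F(z)$ has $\alpha_0=0$ and $\alpha_j=0$, $j\in J$. By Motzkin's transposition theorem, there is a $w$ such that, at $(x^0,z)$,

$$D_yH\,w=0,\qquad w^T\nabla_yg>0,\qquad w^T\nabla_yh_j<0\quad\text{for all active } j\in J.$$

The implicit function theorem gives a $C^1$ map

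$$c(x,y,t)=y+tw+R^Tb(x,y,t),$$

defined near $(x^0,z,0)$, such that

$$G(x,c(x,y,t))=G(x,y),\qquad c(x,y,0)=y,\qquad \partial_tc(x^0,z,0)=w.$$

For $p=1$, take $c=y+tw$. Choose $\delta>0$ and a neighborhood $\mathcal N$ of $(x^0,z)$ so small that, for $(x,y)\in\mathcal N$, the curve $c(x,y,t)$, $0\le t\le\delta$, stays within distance less than $\epsilon$ of $z$, and along it $g(x,\cdot)$ increases strictly, the $h_j(x,\cdot)$ active at $(x^0,z)$ decrease, and the other $h_j(x,\cdot)$, $j\in J$, are negative.

Since $x^0\in S$, the function $\eta(x^0,\cdot)$ has no zero in

$$Z:=\{y\mid g(x^0,y)>0,\ G(x^0,y)=0,\ h_j(x^0,y)\le0,\ j\in J\}.$$

The points $c(x^0,z,t)$, $0<t\le\delta$, belong to $Z$. Fix the sign of $\omega$ so that $\eta(x^0,\cdot)$ is positive at these points, and shrink $\mathcal N$ so that

$$\eta(x,c(x,y,\delta))>0,\qquad (x,y)\in\mathcal N.$$

If $y\in Z$ and $(x^0,y)\in\mathcal N$, the whole curve $c(x^0,y,\cdot)$ lies in $Z$. Hence $\eta(x^0,y)>0$, which proves (O). As $Z$ accumulates at $z$, the vector $-\omega$ violates (O).

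Finally, if $(x,y)\in\mathcal N$ and $\eta(x,y)<0$, then $\eta(x,c(x,y,t))=0$ for some $t\in(0,\delta)$. The point $y'=c(x,y,t)$ satisfies (4). □

We define

$$M(z):=\begin{cases}F(z),& z\text{ of type I},\\ \{t(0,\omega,0)\mid t\ge0\},& z\text{ of type II, with }\omega\text{ as in (O)}.\end{cases}$$

In both cases, $M(z)$ is a closed convex cone which contains no line.

### 2.3. Confluent Multipliers at Indices of Type III

**Assumption A3.** For every active index $z$ of type III, the map $H$ is of class $C^n$ near $(x^0,z)$.

Let $z$ be of type III. We replace the multiplier vector of the equality constraints by a functional

$$\Lambda(\Phi)=\sum_{|\gamma|\le n-1}a_\gamma^T\,\partial^\gamma\Phi(z),\qquad a_\gamma\in\mathbb R^p,$$

acting on maps $\Phi$ from a neighborhood of $z$ to $\mathbb R^p$. We call $\theta=(\alpha_0,\Lambda,(\alpha_j)_{j\in J})$ a *confluent multiplier* at $z$ if (2) holds and

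$$\Big(\alpha_0\nabla_yg(x^0,z)-\sum_{j\in J}\alpha_j\nabla_yh_j(x^0,z)\Big)^T\xi(z)=\Lambda\big(D_yH(x^0,\cdot)\,\xi\big),\tag{5}$$

$$\Lambda\big(B\,H(x^0,\cdot)\big)=0,\tag{6}$$

for all polynomial maps $\xi:\mathbb R^k\to\mathbb R^k$ and $B:\mathbb R^k\to\mathbb R^{p\times p}$.

Let $M(z)$ be the set of these multipliers. It suffices to test (5) and (6) with polynomials of degree at most $n-1$, so $M(z)$ is a polyhedral cone determined by derivatives at $(x^0,z)$. The two conditions say that $\theta$ annihilates the first-order effect of reparametrizing $y$ and of recombining the equations. These are the operations of Mather's contact equivalence (Ref. 17).

The Lagrangian is extended by

$$L(x,z,\theta):=\alpha_0g(x,z)-\Lambda(H(x,\cdot))-\sum_{j\in J}\alpha_jh_j(x,z).$$

The order $\operatorname{ord}\theta$ is the largest $|\gamma|$ with $a_\gamma\neq0$, and it is zero if $\Lambda=0$. The confluent multipliers of order zero are exactly the elements of $F(z)$. Accordingly, at indices of types I and II, we assign order zero to all multipliers and write $\Lambda(\Phi)=\sum_{i=1}^p\alpha_i\Phi_i(z)$.

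**Lemma 2.2.** Let $y^0_\nu,\dots,y^s_\nu\to z$ as $\nu\to\infty$, and let $\Phi_\nu\to\Phi$ in the $C^s$ norm on a closed ball around $z$. For large $\nu$, there are $K_\nu\in\Pi_s$ which agree with $\Phi_\nu$ at $y_\nu^0,\dots,y^s_\nu$ and converge to the Taylor polynomial of degree $s$ of $\Phi$ at $z$.

**Proof.** Let $\Delta_d:=\{t\in\mathbb R^d_+\mid\sum_i t_i\le1\}$. By Refs. 13 and 14, the Kergin polynomial

$$K_\nu(y)=\Phi_\nu(y_\nu^0)+\sum_{d=1}^s\int_{\Delta_d}D^d\Phi_\nu\Big(y^0_\nu+\sum_{i=1}^dt_i(y^i_\nu-y^0_\nu)\Big)[y-y_\nu^0,\dots,y-y_\nu^{d-1}]\,dt$$

interpolates $\Phi_\nu$ at the given points, distinct or not. Since $\Delta_d$ has volume $1/d!$, the $d$th term of the sum converges to $D^d\Phi(z)[y-z,\dots,y-z]/d!$. □

### 2.4. Penalty Approximation

Let $x^0$ be a local minimizer of (1). Choose closed balls $N$, centered at $x^0$, and $T\subset\mathbb R^k$ such that $x^0$ minimizes $f$ on $S\cap N$ and $Y(x)\subset\operatorname{int}T$ for $x\in N$. For $\nu\ge1$, define

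$$r:=|H|^2+\sum_{j\in J}(h_j^+)^2,\qquad P_\nu:=g-\frac\nu2\,r,\qquad v_\nu(x):=\max_{y\in T}P_\nu(x,y),$$

$$\Psi_\nu(x):=\max\{f(x)-f(x^0),\,v_\nu(x)\}+|x-x^0|^2.$$

**Proposition 2.1.** Suppose that (A1) and (A2) hold and that $\nabla f(x^0)\ne0$. For $\nu=1,2,\dots$, let $x_\nu$ be any minimizer of $\Psi_\nu$ on $N$. Then:

(i) $|x_\nu-x^0|^2\le\Psi_\nu(x_\nu)\le\Psi_\nu(x^0)$, and $\Psi_\nu(x^0)$ tends monotonically to zero.

(ii) For large $\nu$, we have $v_\nu(x_\nu)\ge f(x_\nu)-f(x^0)$. Moreover, there are maximizers $y_\nu^1,\dots,y_\nu^n$ of $P_\nu(x_\nu,\cdot)$ on $T$ and weights $\kappa_\nu^0,\dots,\kappa_\nu^n\ge0$ with sum one such that

$$\kappa_\nu^0\nabla f(x_\nu)+\sum_{i=1}^n\kappa_\nu^i\nabla_xP_\nu(x_\nu,y^i_\nu)=-2(x_\nu-x^0).\tag{7}$$

(iii) All cluster points of the sequences $y_\nu^i$ belong to $Y_0(x^0)$, and $\nu\, r(x_\nu,y_\nu^i)\to0$.

**Proof.** (i) Let $x\in N$. If $x\in S$, then $f(x)\ge f(x^0)$. Otherwise, $v_\nu(x)\ge g(x,y)>0$ for some $y\in Y(x)$. Thus, $\Psi_\nu(x)\ge|x-x^0|^2$.

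The sequence $\Psi_\nu(x^0)=v_\nu(x^0)^+$ is nonincreasing. If its limit were positive, a cluster point of maximizers of $P_\nu(x^0,\cdot)$ would satisfy $r=0$ and $g>0$. This contradicts $x^0\in S$.

(ii) For large $\nu$, the point $x_\nu$ is interior to $N$, and the vectors $a:=\nabla f(x_\nu)$ and $b:=-2(x_\nu-x^0)$ are different. If $v_\nu(x_\nu)<f(x_\nu)-f(x^0)$, stationarity of $x_\nu$ would give $a=b$. This proves the first claim.

By Danskin's theorem (Ref. 18), $b$ belongs to the compact convex set $C$ generated by $a$ and by the vectors $\nabla_xP_\nu(x_\nu,y)$, where $y$ runs through the maximizers. Let $b'$ be the last point of $C$ on the ray from $a$ through $b$. It lies in a supporting hyperplane of $C$. By Carathéodory's theorem in that hyperplane, $b'$ is a convex combination of at most $n$ generators. Since $b$ lies between $a$ and $b'$, we obtain (7).

(iii) By (i) and (ii), $v_\nu(x_\nu)\to0$. Moreover,

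$$0\le\frac\nu2\,r(x_\nu,y^i_\nu)=g(x_\nu,y^i_\nu)-v_\nu(x_\nu).$$

The right-hand side is bounded, so every cluster point $z$ of $y^i_\nu$ lies in $Y(x^0)$ and satisfies $g(x^0,z)\ge0$. Feasibility of $x^0$ gives $g(x^0,z)=0$. Hence, the right-hand side tends to zero. □

## 3. Necessary Optimality Condition

**Theorem 3.1.** Let $x^0$ be a local minimizer of (1), and suppose that (A1)–(A3) hold. Then, there exist $\lambda_0\ge0$, **pairwise distinct** indices $z^1,\dots,z^m\in Y_0(x^0)$, and **nonzero** multipliers $\theta^l\in M(z^l)$ such that

$$\lambda_0\nabla f(x^0)+\sum_{l=1}^m\nabla_xL(x^0,z^l,\theta^l)=0,\tag{8}$$

$$\sum_{l=1}^m(1+\operatorname{ord}\theta^l)\le n.\tag{9}$$

Here, $m=0$ is allowed only if $\lambda_0>0$.

**Proof.** If $\nabla f(x^0)=0$, take $m=0$ and $\lambda_0=1$. Otherwise, apply Proposition 2.1. We pass to subsequences without relabeling.

*Step 1. Grouping and normalization.* We may assume that every sequence $y^i_\nu$ converges. Let $z^1,\dots,z^m\in Y_0(x^0)$ be the distinct limits, and put

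$$I_l:=\{i\mid y^i_\nu\to z^l\},\qquad n_l:=|I_l|,$$

so that $\sum_ln_l=n$. Define

$$\beta^i_\nu:=\big(1,\ \nu H(x_\nu,y_\nu^i),\ (\nu h_j^+(x_\nu,y_\nu^i))_{j\in J}\big)\in\mathbb R^{1+q}.$$

For large $\nu$, the maximizer $y^i_\nu$ is interior to $T$. Therefore,

$$\nabla_xP_\nu(x_\nu,y^i_\nu)=\nabla_xL(x_\nu,y^i_\nu,\beta^i_\nu),\qquad\nabla_yL(x_\nu,y^i_\nu,\beta_\nu^i)=0.\tag{10}$$

For each group, put

$$\alpha^l_{0,\nu}:=\sum_{i\in I_l}\kappa^i_\nu,\qquad \alpha^l_{j,\nu}:=\sum_{i\in I_l}\kappa^i_\nu\,\nu h_j^+(x_\nu,y^i_\nu),\quad j\in J,$$

$$\Lambda^l_\nu(\Phi):=\sum_{i\in I_l}\kappa^i_\nu\,\nu H(x_\nu,y^i_\nu)^T\Phi(y^i_\nu).$$

Fix a norm $\|\cdot\|_l$ on the dual space of $\Pi_{n_l-1}$, and measure the size of the group by

$$\sigma^l_\nu:=\begin{cases}\sum_{i\in I_l}\kappa^i_\nu|\beta^i_\nu|,& z^l\text{ of type I or II},\\[2pt] \alpha^l_{0,\nu}+\sum_{j\in J}\alpha^l_{j,\nu}+\|\Lambda^l_\nu\|_l,& z^l\text{ of type III}.\end{cases}$$

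In the second case, cancellation within the group takes place before the size is measured. The total size $\sigma_\nu:=\kappa^0_\nu+\sum_l\sigma^l_\nu$ is at least one. We may assume that

$$\kappa_\nu^0/\sigma_\nu\to\lambda_0,\qquad\sigma^l_\nu/\sigma_\nu\to\sigma^l,\qquad\text{where}\quad\lambda_0+\sum_l\sigma^l=1.\tag{11}$$

For each $l$, we construct $\theta^l\in M(z^l)$ of order at most $n_l-1$, nonzero if $\sigma^l>0$, such that

$$\frac1{\sigma_\nu}\sum_{i\in I_l}\kappa_\nu^i\nabla_xL(x_\nu,y^i_\nu,\beta^i_\nu)\to\nabla_xL(x^0,z^l,\theta^l).\tag{12}$$

*Step 2. Groups of types I and II.* For $i\in I_l$, we may assume that

$$\beta_\nu^i/|\beta_\nu^i|\to b^i,\qquad\kappa^i_\nu|\beta^i_\nu|/\sigma_\nu\to t_i\ge0.$$

If $j\in J$ and $h_j(x^0,z^l)<0$, then $h_j^+(x_\nu,y^i_\nu)=0$ for large $\nu$. Together with (10), this shows that the unit vector $b^i$ belongs to $F(z^l)$.

Let $z^l$ be of type II, with $\omega$ as in (O). Then $\omega^TH(x_\nu,y^i_\nu)\ge0$ for large $\nu$. Otherwise, Lemma 2.1 would give a point $y'\in T$ with $P_\nu(x_\nu,y')>P_\nu(x_\nu,y^i_\nu)$, contrary to maximality. Hence, $b^i\in M(z^l)$ for both types.

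The vector $\theta^l:=\sum_{i\in I_l}t_ib^i$ belongs to $M(z^l)$ and satisfies (12). Since $M(z^l)$ contains no line, $\theta^l\neq0$ if $\sigma^l=\sum_{i\in I_l}t_i>0$.

*Step 3. Groups of type III.* We may assume that $\alpha^l_{j,\nu}/\sigma_\nu\to\alpha^l_j$ for $j\in\{0\}\cup J$, and that the restrictions of $\Lambda_\nu^l/\sigma_\nu$ to $\Pi_{n_l-1}$ converge. Composing the limit with the Taylor expansion at $z^l$, we obtain a functional $\Lambda^l$ of the form used in Section 2.3, of order at most $n_l-1$. The triple $\theta^l:=(\alpha_0^l,\Lambda^l,(\alpha^l_j)_{j\in J})$ satisfies (2), and it is nonzero if $\sigma^l>0$.

Suppose that $\Phi_\nu\to\Phi$ in $C^{n_l-1}$ near $z^l$. The functional $\Lambda^l_\nu$ depends only on the values at $n_l$ points. With the interpolants $K_\nu\in\Pi_{n_l-1}$ of Lemma 2.2 at these points, we get

$$\Lambda^l_\nu(\Phi_\nu)/\sigma_\nu=\Lambda^l_\nu(K_\nu)/\sigma_\nu\to\Lambda^l(\Phi).\tag{13}$$

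By (A3), this applies when $\Phi_\nu$ is a partial $x$-derivative of $H$ at $(x_\nu,\cdot)$, or $D_yH(x_\nu,\cdot)\xi$, or $BH(x_\nu,\cdot)$. The terms involving $g$ and $h_j$, $j\in J$, have nonnegative weights, which are bounded after division by $\sigma_\nu$. They pass to the limit by continuity of the gradients.

The first choice of $\Phi_\nu$ yields (12). For the second, take the inner product of the last equation in (10) with $\kappa^i_\nu\xi(y^i_\nu)/\sigma_\nu$ and sum over $I_l$; the limit is (5). For the third, Proposition 2.1(iii) gives

$$|\Lambda^l_\nu(BH(x_\nu,\cdot))|\le \text{const}\cdot\max_i\,\nu|H(x_\nu,y^i_\nu)|^2\to0,$$

and (6) follows. Thus, $\theta^l\in M(z^l)$.

*Step 4. Conclusion.* Divide (7) by $\sigma_\nu$ and use (10)–(12). This gives (8). Delete the indices with $\theta^l=0$. By (11), either $\lambda_0>0$ or some index remains. Finally, (9) follows from $1+\operatorname{ord}\theta^l\le n_l$. □

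In the absence of indices of type III, Assumption (A3) is void and the rule is of first order.

**Corollary 3.1.** Let $x^0$ be a local minimizer of (1), let (A1) and (A2) hold, and suppose that no cone $F(z)$, $z\in Y_0(x^0)$, contains a half-plane. Then, the conclusion of Theorem 3.1 holds with $m\le n$ and with ordinary multiplier vectors from the pointed cones $M(z^l)\subset F(z^l)$.

Under (MFCQ), all active indices are of type I and every nonzero element of $F(z)$ has $\alpha_0>0$. Factoring out $\alpha_0$, we recover Theorem 3.1 of Ref. 1. If all active indices are of type I, the corollary has the same content as (3). In the following examples, $x^0=0$ and (3) holds for every $f$.

**Example 3.1.** Let $n=2$, $k=p=q=1$, and

$$g=y+x_2,\qquad h_1=y^2-x_1.$$

Then

$$S=\{x\mid x_1<0\}\cup\{x\mid x_1\ge0,\ x_2\le-\sqrt{x_1}\}.$$

The only active index is $z=0$. It is of type II, with $\omega=1$. Corollary 3.1 requires that $\nabla f(0)=-ce_1$ for some $c\ge0$. No stronger restriction on $\nabla f(0)$ is valid, since $f=c(x_2^2-x_1)$ is nonnegative on $S$.

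The system $g=h_1=\partial_yh_1=0$ has a nonsingular Jacobian at the origin. Hence, after any uniformly $C^2$-small perturbation of $g$ and $h_1$, there is still a feasible point with an active index of type II.

An index is of type III if either the equality gradients have a one-dimensional space of dependences and there is a further multiplier, or they have a larger space of dependences. The next two examples show that neither case can be admitted in Corollary 3.1. In both, $\ell$ is an arbitrary linear function on $\mathbb R^n$.

**Example 3.2.** Let $n\ge2$, $k=p=q=1$, and

$$g=y^2+x_2,\qquad h_1=y^3-\ell(x)y-x_1.$$

Here, $Y_0(0)=\{0\}$ and $F(0)$ is a half-plane. The cubic always has a real root. If $\ell(x)>0$, it takes the same value $-x_1$ at $y=\pm\sqrt{\ell(x)}$, so it has a root with $y^2\ge\ell(x)$. Thus, $x_2+\ell(x)\le0$ on $S$, and $x^0=0$ minimizes $f=-x_2-\ell(x)$.

The values and gradients of $g$ and $h_1$ at the origin do not depend on $\ell$, whereas $\nabla f(0)$ ranges over all of $\mathbb R^n$. Consequently, no valid necessary condition based only on these values and gradients can restrict $\nabla f(0)$.

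Theorem 3.1 does restrict it. Conditions (5) and (6) give $\Lambda(\Phi)=a\Phi(0)+b\Phi'(0)$, and so

$$\nabla_xL(0,0,\theta)=ae_1+\alpha_0e_2+b\nabla\ell.$$

For $n\ge3$ and $\ell(x)=x_3$, any objective function with a local minimizer at $0$ must therefore satisfy $\partial_2f(0)\le0$ and $\partial_if(0)=0$ for $i\ge4$. The objective $-x_2-x_3$ requires $b\ne0$. In particular, one cannot simply demand distinct indices in (3).

**Example 3.3.** Let $n\ge3$ and $k=p=q=2$. Identify $\mathbb R^2$ with $\mathbb C$, and put

$$g=\operatorname{Re}y+x_3,\qquad H=(y-\ell(x))^2-(x_1+\mathrm ix_2).$$

Now, $Y_0(0)=\{0\}$ and $F(0)$ is a plane. The two elements of $Y(x)$, counted with multiplicity, have mean $\ell(x)$. Hence, $x^0=0$ minimizes $f=-x_3-\ell(x)$. Again, the values and gradients of the constraint functions at the origin do not depend on $\ell$, while $\nabla f(0)$ is arbitrary. Condition (8) holds with

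$$\lambda_0=\alpha_0=1,\qquad\Lambda(\Phi)=\tfrac12\,\partial_{y_1}\Phi_1(0).$$

Our last example shows that the largest order allowed by (9) is needed for every $n\geq2$, even with $C^\infty$ data.

**Example 3.4.** Let $k=p=1$ and $q=2$. Put $E(y):=\exp(-1/y^2)$ and $\chi(y):=E(y)\sin(1/y)$, both extended by zero at $y=0$. With $Q_x(y):=\sum_{i=1}^nx_iy^{i-1}$, consider

$$f=-x_n,\qquad g=\chi(y)^2-E(y)^3-x_n,\qquad h_1=\chi(y)^3-Q_x(y),\qquad h_2=y^2-1.$$

Then $0\in S$ and $Y_0(0)=\{0\}$, and this index is of type III.

We claim that $0$ is isolated in $S$, and hence a local minimizer. Let $t=|x|>0$ be small. Put $a_j:=1/((j+\frac12)\pi)$, so that $\chi(a_j)=(-1)^jE(a_j)$. Let $j$ be the largest integer with $E(a_{j+2n})^3>nt$. As $t\to0$,

$$3\pi^2j^2=(1+o(1))\log(1/t),\qquad E(a_j)^3=t^{1+o(1)}.$$

Since $|Q_x|\le nt$ on $[-1,1]$, the function $h_1(x,\cdot)$ changes sign on each interval $[a_{j+2i},a_{j+2i-1}]$, $i=1,\dots,n$. Choose a zero $y_i\in Y(x)$ in each of them. These zeros are separated by at least $\text{const}\cdot j^{-2}=t^{o(1)}$. By Lagrange interpolation, $|Q_x(y_i)|\ge t^{1+o(1)}$ for some $i$. For this $i$,

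$$g(x,y_i)\ge|Q_x(y_i)|^{2/3}-E(a_j)^3-t\ge t^{2/3+o(1)}-t^{1+o(1)}-t>0,$$

which proves the claim.

In (8), we must have $m=1$ and $\alpha_2=0$, and the condition reads

$$\Lambda(1)=\dots=\Lambda(y^{n-2})=0,\qquad\Lambda(y^{n-1})=\lambda_0+\alpha_0.$$

If the order were at most $n-2$, then $\Lambda=0$ and $\lambda_0=\alpha_0=0$, which is excluded. Thus, the order equals $n-1$.

## 4. Generic Validity of the Karush–Kuhn–Tucker Form

Like any Fritz John condition, (8) may hold with $\lambda_0=0$. We show that, for generically perturbed semialgebraic problems, it can also be satisfied with $\lambda_0=1$, whatever the types of the active indices. For

$$u=(u_0,U,(u_j)_{j\in J})\in\mathcal U:=\mathbb R\times\Pi_{n-1}\times\mathbb R^{q-p},$$

let $(1_u)$ be problem (1) with the constraint data

$$g(x,y)+u_0,\qquad H(x,y)+U(y),\qquad h_j(x,y)+u_j,\quad j\in J.$$

Denote its index sets by $Y(x,u)$.

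We use the following standard facts on semialgebraic sets and maps (Ref. 19). Sets defined from them by first-order formulas are semialgebraic. A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ outside a closed set of lower dimension. Finally, in a semialgebraic family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.

**Theorem 4.1.** Let $f,g,h_1,\dots,h_q$ be semialgebraic and $C^1$, and let $H$ be $C^n$. Let $W\subset\mathcal U$ be an open semialgebraic set such that $Y(\cdot,\cdot)$ is locally bounded on $\mathbb R^n\times W$. Then, for all $u\in W$ outside a closed semialgebraic set of measure zero, every local minimizer of $(1_u)$ satisfies the conclusion of Theorem 3.1 with $\lambda_0=1$.

The boundedness assumption holds with $W=\mathcal U$ if, for example, one of the lower-level inequalities is $|y|^2\le\text{const}$.

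**Proof.** *Step 1. A smooth family of counterexamples.* Call $(x,u)\in\mathbb R^n\times W$ bad if $x$ is a local minimizer of $(1_u)$ at which the assertion fails. At such a pair, $\nabla f(x)\ne0$. The conclusion of Theorem 3.1 involves boundedly many real unknowns, and the types, property (O), and conditions (2), (5), (6) are expressed by first-order formulas. Hence, the bad pairs form a semialgebraic set. It suffices to show that its projection to $W$ has empty interior.

Suppose the contrary. By selection and generic smoothness, there are a closed cube $W_0\subset W$ with nonempty interior, a radius $\rho>0$, and a semialgebraic $C^1$ map $u\mapsto x^0(u)$ near $W_0$ with the following property. For $u\in W_0$, the pair $(x^0(u),u)$ is bad, and $x^0(u)$ is optimal for $(1_u)$ in the closed ball $N(u)$ of radius $\rho$ around it. By compactness, one ball $T$ contains in its interior all sets $Y(x,u)$ with $u\in W_0$ and $x\in N(u)$.

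Form $P_\nu(x,y,u)$ and $\Psi_\nu(x,u)$ as in Section 2.4, and put

$$\varphi(u):=f(x^0(u)),\qquad V_\nu(u):=\min_{x\in N(u)}\Psi_\nu(x,u).$$

*Step 2. The gradients of $V_\nu$.* By Proposition 2.1(i),

$$0\le V_\nu(u)\le\Psi_\nu(x^0(u),u),$$

and the right-hand side tends monotonically to zero. By Dini's theorem, $V_\nu\to0$ uniformly on $W_0$.

The function $(\nu,u)\mapsto V_\nu(u)$ is semialgebraic for real $\nu\ge1$. So, on segments parallel to the coordinate axes, the number of intervals of monotonicity of $V_\nu$ is bounded independently of the segment and of $\nu$. Fubini's theorem gives

$$\int_{W_0}|\nabla V_\nu(u)|\,du\le\text{const}\cdot\max_{W_0}V_\nu\to0.$$

Along a subsequence of integers $\nu$, we therefore have $\nabla V_\nu\to0$ almost everywhere.

Choose semialgebraic minimizers $x_\nu(u)$ of $\Psi_\nu(\cdot,u)$ on $N(u)$. Fix an interior point $u$ of $W_0$ at which all $x_\nu(\cdot)$ and $V_\nu$ of this subsequence are differentiable and $\nabla V_\nu(u)\to0$.

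*Step 3. An envelope identity.* The function $\Psi_\nu$ is the maximum of the $C^1$ functions

$$f(x)-\varphi(u)+|x-x^0(u)|^2\qquad\text{and}\qquad P_\nu(x,y,u)+|x-x^0(u)|^2,\quad y\in T.$$

Let $\psi$ be one of them which is active at $(x_\nu(u),u)$. Then $u'\mapsto V_\nu(u')-\psi(x_\nu(u'),u')$ is nonnegative and vanishes at $u$. Hence,

$$\nabla V_\nu(u)=Dx_\nu(u)^T\nabla_x\psi+\nabla_u\psi.$$

It follows that, whenever a convex combination of active functions has zero $x$-gradient, its $u$-gradient equals $\nabla V_\nu(u)$. The $u$-gradient of the quadratic term tends to zero, since $x_\nu(u)\to x^0(u)$.

The function containing $f$ is active for large $\nu$. Otherwise, for infinitely many $\nu$, Danskin's theorem would give such a combination involving only the other functions. As $\partial P_\nu/\partial u_0=1$, we would get $\partial V_\nu(u)/\partial u_0\to1$ along these $\nu$, a contradiction.

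By Proposition 2.1(ii), the combination (7) for problem $(1_u)$ therefore involves only active functions. Consequently,

$$-\kappa^0_\nu\nabla\varphi(u)+\sum_{i=1}^n\kappa_\nu^i\nabla_uP_\nu(x_\nu(u),y^i_\nu,u)\to0.\tag{14}$$

*Step 4. Normality.* Carry out the proof of Theorem 3.1 with these points and weights. Divide (14) by $\sigma_\nu$ and pass to the limit, using (13) for the groups of type III. For all $u'=(u_0',U',(u'_j))\in\mathcal U$, we obtain

$$\sum_{l=1}^m\Big(\alpha_0^lu_0'-\Lambda^l(U')-\sum_{j\in J}\alpha_j^lu_j'\Big)=\lambda_0\nabla\varphi(u)^Tu'.\tag{15}$$

Suppose that $\lambda_0=0$. By nonnegativity, (15) gives $\alpha^l_0=0$ and $\alpha^l_j=0$ for all $l$ and $j\in J$. It also gives $\sum_l\Lambda^l=0$ on $\Pi_{n-1}$.

Put $s_l:=\operatorname{ord}\theta^l$ and fix $l$. For $l'\ne l$, choose an affine function $A_{l'}$ which vanishes at $z^{l'}$ but not at $z^l$. By (9), the maps

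$$U'=K\prod_{l'\ne l}A_{l'}^{\,1+s_{l'}},\qquad K\in\Pi_{s_l},$$

belong to $\Pi_{n-1}$. They are annihilated by every $\Lambda^{l'}$ with $l'\neq l$, and their Taylor polynomials of degree $s_l$ at $z^l$ are arbitrary. Hence, $\Lambda^l=0$.

Thus, $\lambda_0$ and all $\theta^l$ vanish, which is impossible. We conclude that $\lambda_0>0$. After division by $\lambda_0$, this contradicts the badness of $(x^0(u),u)$. □

## References

1. RÜCKMANN, J. J., and SHAPIRO, A., *First-Order Optimality Conditions in Generalized Semi-Infinite Programming*, Journal of Optimization Theory and Applications, Vol. 101, pp. 677–691, 1999.
2. JONGEN, H. T., RÜCKMANN, J. J., and STEIN, O., *Generalized Semi-Infinite Optimization: A First-Order Optimality Condition and Examples*, Mathematical Programming, Vol. 83, pp. 145–158, 1998.
3. STEIN, O., *First-Order Optimality Conditions for Degenerate Index Sets in Generalized Semi-Infinite Optimization*, Mathematics of Operations Research, Vol. 26, pp. 565–582, 2001.
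4. YE, J. J., and WU, S. Y., *First Order Optimality Conditions for Generalized Semi-Infinite Programming Problems*, Journal of Optimization Theory and Applications, Vol. 137, pp. 419–434, 2008.
5. GÜNZEL, H., JONGEN, H. T., and STEIN, O., *Generalized Semi-Infinite Programming: The Symmetric Reduction Ansatz*, Optimization Letters, Vol. 2, pp. 415–424, 2008.
6. SHIKHMAN, V., *Topological Aspects of Nonsmooth Optimization*, Springer, New York, 2012.
7. GUERRA VÁZQUEZ, F., RÜCKMANN, J. J., STEIN, O., and STILL, G., *Generalized Semi-Infinite Programming: A Tutorial*, Journal of Computational and Applied Mathematics, Vol. 217, pp. 394–419, 2008.
8. STEIN, O., *How to Solve a Semi-Infinite Optimization Problem*, European Journal of Operational Research, Vol. 223, pp. 312–320, 2012.
9. McSHANE, E. J., *The Lagrange Multiplier Rule*, American Mathematical Monthly, Vol. 80, pp. 922–925, 1973.
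10. POLAK, E., and ROYSET, J. O., *On the Use of Augmented Lagrangians in the Solution of Generalized Semi-Infinite Min-Max Problems*, Computational Optimization and Applications, Vol. 31, pp. 173–192, 2005.
11. AVAKOV, E. R., *Extremum Conditions for Smooth Problems with Equality-Type Constraints*, USSR Computational Mathematics and Mathematical Physics, Vol. 25, pp. 24–32, 1985.
12. BURKE, J. V., and OVERTON, M. L., *Variational Analysis of the Abscissa Mapping for Polynomials*, SIAM Journal on Control and Optimization, Vol. 39, pp. 1651–1676, 2001.
13. KERGIN, P., *A Natural Interpolation of $C^K$ Functions*, Journal of Approximation Theory, Vol. 29, pp. 278–293, 1980.
14. MICCHELLI, C. A., and MILMAN, P., *A Formula for Kergin Interpolation in $\mathbb R^k$*, Journal of Approximation Theory, Vol. 29, pp. 294–296, 1980.
15. ANCONA, M., and LETENDRE, T., *Multijet Bundles and Application to the Finiteness of Moments for Zeros of Gaussian Fields*, arXiv:2307.10659, 2023.
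16. DRUSVYATSKIY, D., IOFFE, A. D., and LEWIS, A. S., *Generic Minimizing Behavior in Semialgebraic Optimization*, SIAM Journal on Optimization, Vol. 26, pp. 513–534, 2016.
17. MATHER, J. N., *Stability of $C^\infty$ Mappings, III: Finitely Determined Map-Germs*, Publications Mathématiques de l'IHÉS, Vol. 35, pp. 127–156, 1968.
18. DANSKIN, J. M., *The Theory of Max-Min and Its Application to Weapons Allocation Problems*, Springer, New York, 1967.
19. VAN DEN DRIES, L., *Tame Topology and O-Minimal Structures*, Cambridge University Press, Cambridge, 1998.
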